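# Surface tension from thermal waves in an optimal design problem governed by the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns layouts of two conductors $0<\alpha<\beta$, with prescribed volumes, in a bounded Lipschitz domain of $\mathbb R^N$, $N\ge2$. The energy to be minimized is the time-averaged pairing of the heat source with the temperature. Since minimizers may fail to exist, a perimeter or phase-field term is usually added. It is shown that the heat equation can generate this term by itself. Add to a square-integrable source a travelling wave, cut off near the boundary, with wave number $k$, frequency $\sqrt{\alpha\beta}\,k^2$ and amplitude of order $k^{3/2}$. As $k\to\infty$, the unregularized energy, minus a constant, is equicoercive in $L^1$ and $\Gamma$-converges to the original energy plus an anisotropic perimeter. Equidistributed wave directions give a multiple of the Euclidean perimeter. Moreover, one fixed train of wave pulses, multiplied by any nonzero factor, makes the unrelaxed problem solvable for all square-integrable data and all time horizons. Finally, every measurable layout is the unique global minimizer for some source in $L^2(0,T;H^{-1})$. This source can be taken smooth if the initial temperature is zero and both phases are open up to null sets.

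## 1. Introduction

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain, $0<\alpha<\beta$ and $\gamma\in(0,1)$. A layout is a partition of $\Omega$ into measurable sets $\Omega_0$ and $\Omega_1$, with conductivities $\alpha$ and $\beta$. It is identified with $\chi=1_{\Omega_1}$. We write
$$
\kappa[\chi]=\alpha+(\beta-\alpha)\chi,\qquad \mathcal{CD}=\Big\{\chi\in L^\infty(\Omega;\{0,1\}):\int_\Omega\chi\,dx=\gamma|\Omega|\Big\}.
$$
Let $T>0$, $Q=\Omega\times(0,T)$, $u_0\in L^2(\Omega)$ and $f\in X:=L^2(0,T;H^{-1}(\Omega))$. The temperature $u$ is the weak solution of
$$
\partial_tu-\operatorname{div}(\kappa[\chi]\nabla u)=f\ \text{ in }Q,\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0,
$$
and the classical design problem is
$$
\inf_{\chi\in\mathcal{CD}}\mathcal E_T(\chi;f),\qquad \mathcal E_T(\chi;f):=\frac1T\int_0^T\langle f(t),u(t)\rangle\,dt. \tag{CDP}
$$
The same notation is used for densities $\theta\in L^\infty(\Omega;[0,1])$. By the energy estimate, $\mathcal E_T(\cdot\,;f)$ is bounded and continuous for $L^1$ convergence. The obstacle to existence is that minimizing sequences may oscillate.

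### 1.1. Known results

Nonexistence for control in the coefficients goes back to Murat [17], and relaxation by homogenization to Murat and Tartar [18] (see also [2]). For the heat equation with the dissipated energy as cost, Münch, Pedregal and Periago [16] computed the relaxation. Allaire, Münch and Periago [3] studied its long-time limit and described optimal microstructures as sequential laminates. Classical solutions are known in special stationary problems; see [18] and, recently, [13]. Appendix A gives data for which (CDP) has no solution.

The usual way to obtain two-material layouts is to change the cost. Baranger [9] obtained generic existence after adding a distance to a reference control, and Ambrosio and Buttazzo [4] added the perimeter. The perimeter can in turn be approximated by phase-field energies [15], by convolution energies [1, 11], or through an auxiliary elliptic equation with $\chi$ as its source [7].

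Matsushima and Oka [14] introduced time-dependent sources into (CDP). As a substitute for the perimeter constraint, they replaced $\chi$ by a power $\phi_+^m$ of a level set function and added the Dirichlet energy of $\phi$. They proved existence for this problem and convergence to its elliptic version as $T\to\infty$. They also emphasized how little is known about the global optimality of two-material domains.

In all these regularizations, the term that suppresses microstructure is inserted by hand. This paper shows that, once the source may depend on time as in [14], such a term is already contained in $\mathcal E_T$.

### 1.2. Main results

For $k\in\mathbb N$, fix $\zeta_k\in C_c^\infty(\Omega;[0,1])$ with $|\nabla\zeta_k|^2+|\nabla^2\zeta_k|\le Ck$ such that $\zeta_k=0$ where $\operatorname{dist}(x,\partial\Omega)<k^{-1/2}$ and $\zeta_k=1$ where $\operatorname{dist}(x,\partial\Omega)>3k^{-1/2}$. For $\xi\in\mathbb S^{N-1}$, set
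$$
g_k^\xi(x,t)=k\,\zeta_k(x)\cos\big(k\,\xi\cdot x-\sqrt{\alpha\beta}\,k^2t\big),\qquad d_k=\frac1{2(\alpha+\beta)}\int_\Omega\zeta_k^2\,dx.
$$
The frequency is chosen for the following reason. In a homogeneous medium of conductivity $a$, this wave has mean energy $\frac12(a+\alpha\beta/a)^{-1}$ per unit volume. This function takes the same value at $\alpha$ and $\beta$, and is larger in between. It therefore acts as a double-well potential.

For $\chi\in BV(\Omega;\{0,1\})$, let $\partial^*\Omega_1$ be the reduced boundary of $\Omega_1$ inside $\Omega$, and let $\mathbf n$ be its inner normal.

**Theorem 1.1.** *Under the above assumptions on $\Omega,\alpha,\beta,\gamma$, the following hold.*

**(i) (Emergence of the perimeter).** *Let $T,\varepsilon>0$, $u_0\in L^2(\Omega)$ and $f\in L^2(Q)$. Let $\xi_k:(0,T)\to\mathbb S^{N-1}$ be step functions with at most $k^{1/4}$ steps, whose distributions $\mu_k$ under $dt/T$ converge weakly to $\mu$. Put $g_k(x,t)=\sqrt k\,g_k^{\xi_k(t)}(x,t)$ and*
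$$
J_k(\chi)=\mathcal E_T(\chi;f+\sqrt\varepsilon\,g_k)-\varepsilon k\,d_k,\qquad\chi\in\mathcal{CD}.
$$
*Then every sequence $(\chi_k)$ in $\mathcal{CD}$ with $\sup_kJ_k(\chi_k)<\infty$ is relatively compact in $L^1(\Omega)$. Moreover, $J_k$ $\Gamma$-converges on $\mathcal{CD}$, in the $L^1$ topology, to*
$$
J(\chi)=\begin{cases}\displaystyle\mathcal E_T(\chi;f)+\varepsilon\int_{\partial^*\Omega_1}\sigma_\mu(\mathbf n)\,d\mathcal H^{N-1},&\chi\in BV(\Omega),\\ +\infty,&\text{otherwise.}\end{cases}
$$
*The surface tension $\sigma_\mu:\mathbb S^{N-1}\to(0,\infty)$ depends only on $N,\alpha,\beta,\mu$, and its positively one-homogeneous extension is convex. It is constant if $\mu$ is the uniform measure.*

**(ii) (One source restores existence for all data).** *Fix $\xi\in\mathbb S^{N-1}$. There are integers $k_n\ge16^n$ such that*
$$
g_*=\sum_{n\ge1}8^{-n}k_n\,1_{I_n}(t)\,g_{k_n}^\xi,\qquad I_n=\big(2^{-n},\,2^{-n}+4^nk_n^{-2}\big),
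$$
*belongs to $L^2(0,\infty;H^{-1}(\Omega))$, satisfies $\int_0^\infty\|g_*(t)\|_{L^\infty}dt\le1$, and has the following property. For all $T>0$, $u_0\in L^2(\Omega)$, $f\in L^2(Q)$ and $s\ne0$, every minimizing sequence of* (CDP) *with source $f+sg_*$ is relatively compact in $L^1(\Omega)$. In particular, that problem has a solution.*

**(iii) (Every layout is globally optimal for some source).** *Let $T>0$, $u_0\in L^2(\Omega)$ and $\chi_0\in\mathcal{CD}$. There is $f\in X$ such that*
$$
\mathcal E_T(\theta;f)\ge\mathcal E_T(\chi_0;f)+\|\theta-\chi_0\|_{L^1(\Omega)}\quad\text{for all }\theta\in L^\infty(\Omega;[0,1]).
$$
*If $u_0=0$ and both phases of $\chi_0$ are open up to null sets, then there is $f\in C^\infty(\overline Q)$ such that $\mathcal E_T(\theta;f)>\mathcal E_T(\chi_0;f)$ for every density $\theta\ne\chi_0$.*

**Remark 1.2 (Meaning and scope of the assertions).**

(a) By (i), $\inf J_k\to\min J$, and layouts with $J_k(\chi_k)-\inf J_k\to0$ converge, along subsequences, to minimizers of $J$. Thus the perimeter-penalized problem is a limit of unregularized problems (CDP). A constant direction $\xi_k\equiv\xi$ is allowed, and then $g_k$ is one smooth wave. The change in temperature caused by $g_k$ tends to zero in $L^\infty(0,T;L^2(\Omega))$, by Lemma 2.1.

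(b) Assertion (i) has no analogue for the stationary compliance with one source. There the relaxed energy is convex in the density [2, 18]. A bound along sequences tending to two different layouts then gives a bound along layouts tending weakly to their mean, so compactness fails.

(c) In (ii), $g_*$ is smooth in $x$, bounded away from $t=0$, and zero for $t>1$. By the maximum principle, $sg_*$ changes the temperature by at most $|s|$, whatever the layout.

(d) Assertion (i) is asymptotic and does not claim that (CDP) is solvable for a fixed $k$. The tension $\sigma_\mu$ is given by the variational formula (2.14), not in closed form. Whether (CDP) is solvable for an unperturbed constant source is not decided here.

### 1.3. Structure of the paper

Section 2 proves (i). The main steps are an identity that writes the excess energy of a wave as a square, and a rigidity estimate showing that this square detects every interface. The passage to the limit then follows the blow-up method [12] and the scheme used for nonlocal phase transitions in [1]. Section 3 deduces (ii). Section 4 proves a sufficient condition for global optimality and uses it to obtain (iii). Appendix A contains the nonexistence example.

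## 2. Proof of (i) in Theorem 1.1

Unless otherwise indicated, $c,C>0$ depend only on $\Omega,\alpha,\beta$ and the constant in the bound for $\zeta_k$. The symbol $\|\cdot\|$ denotes an $L^2$ norm in space, and the dot product of complex vectors is bilinear. We write $\kappa=\kappa[\chi]$, and $L=L_\chi=-\operatorname{div}(\kappa\nabla\,\cdot)$ with Dirichlet conditions.

### 2.1. Reduction to a time-harmonic problem

For $g\in X$, let $u^g$ and $p^g$ solve
$$
\partial_tu^g+Lu^g=g,\quad u^g(0)=0,\qquad-\partial_tp^g+Lp^g=g,\quad p^g(T)=0.
$$
Integration by parts in time gives
$$
T\mathcal E_T(\chi;f+g)=T\mathcal E_T(\chi;f)+\int_0^T\langle f,u^g+p^g\rangle\,dt+(u_0,p^g(0))+\int_0^T\langle g,u^g\rangle\,dt. \tag{2.1}
$$

Let $\zeta\in C_c^\infty(\Omega)$ be real and let $\nu>0$. Put
$$
\omega=\nu k^2,\qquad G=k\zeta e^{ik\xi\cdot x},\qquad U^\pm=(L\mp i\omega)^{-1}G.
$$
The self-adjointness of $L$ gives the first of the following bounds, and two integrations by parts give the second:
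$$
\|U^\pm\|\le\frac{\|\zeta\|}{\nu k},\qquad\|G\|_{H^{-1}}\le C\big(\|\zeta\|+k^{-1}\|\zeta\|_{H^2}\big). \tag{2.2}
$$
Let $I=(t_0,t_1)\subset(0,T)$ and $g=1_I\operatorname{Re}(Ge^{-i\omega t})$. With $u^\pm(t)=\operatorname{Re}(U^\pm e^{-i\omega t})$, we have
$$
\begin{aligned}
u^g&=1_Iu^+-1_{\{t>t_0\}}e^{-(t-t_0)L}u^+(t_0)+1_{\{t>t_1\}}e^{-(t-t_1)L}u^+(t_1),\\
p^g&=1_Iu^--1_{\{t<t_1\}}e^{-(t_1-t)L}u^-(t_1)+1_{\{t<t_0\}}e^{-(t_0-t)L}u^-(t_0).
\end{aligned}\tag{2.3}
$$
The terms containing the semigroup are called transients.

Until the end of Section 3, we take $\zeta=\zeta_k$ and $\nu=\sqrt{\alpha\beta}$, and we define
$$
\Phi_k^\xi(\chi)=\frac12\operatorname{Re}\int_\Omega G\,\overline{U^+}\,dx=\frac12\int_\Omega\kappa|\nabla U^+|^2dx.
$$

**Lemma 2.1.** *Let $g=\sum_{j=1}^M1_{I_j}g_k^{\xi_j}$, where the $I_j\subset(0,T)$ are disjoint intervals and the $\xi_j$ are unit vectors. Then*
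$$
\sup_t\big(\|u^g(t)\|+\|p^g(t)\|\big)\le\frac{CM}k,\qquad\Big|\int_0^T\langle g,u^g\rangle\,dt-\sum_j|I_j|\Phi_k^{\xi_j}(\chi)\Big|\le\frac{CM^2}{k^2}.
$$

*Proof.* The first bound follows from (2.2) and (2.3). The periodic part of $u^g$ on $I_j$ contributes $|I_j|\Phi_k^{\xi_j}$, up to an oscillatory integral of size at most $\|G\|\|U^+\|/\omega\le Ck^{-2}$. A transient starting at time $t_0$ from $\phi$ contributes
$$
\int_{t_0}^T\langle g,e^{-(t-t_0)L}\phi\rangle\,dt=(p^g(t_0),\phi)=O(Mk^{-2}),
$$
and there are $2M$ transients. ∎

Since $M\le k^{1/4}$, (2.1) yields, uniformly in $\chi$,
$$
J_k(\chi)=\mathcal E_T(\chi;f)+\varepsilon\int_{\mathbb S^{N-1}} k\big(\Phi_k^\xi(\chi)-d_k\big)\,d\mu_k(\xi)+O(k^{-1/4}). \tag{2.4}
$$
The implied constant depends on the data.

### 2.2. A local energy density

We pass to the variable $y=kx$. In this subsection, $\chi:\mathbb R^N\to\{0,1\}$ is any measurable function, and constants depend only on $N,\alpha,\beta$. Put $\nabla_\xi=\nabla+i\xi$, $\partial_\xi=\xi\cdot\nabla$ and
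$$
a(W,\varphi)=\int\big(\kappa\nabla_\xi W\cdot\overline{\nabla_\xi\varphi}-i\nu W\bar\varphi\big)\,dy.
$$
Then $\operatorname{Re}[(1+i)a(\varphi,\varphi)]=\int(\kappa|\nabla_\xi\varphi|^2+\nu|\varphi|^2)$.

Suppose that $W$ is uniformly locally in $H^1$ and satisfies
$$
a(W,\varphi)=\int\big(h\bar\varphi+H\cdot\overline{\nabla_\xi\varphi}\big)\quad\text{for all test functions }\varphi, \tag{2.5}
$$
with $h,H$ uniformly locally in $L^2$. Let $m_y(z)=e^{-4\delta|z-y|}$. We test with $m_yW$ and fix $\delta>0$ so small that the term containing $\nabla m_y$ is absorbed. This gives
$$
\int m_y\big(|W|^2+|\nabla_\xi W|^2\big)\le C\int m_y\big(|h|^2+|H|^2\big). \tag{2.6}
$$
The same estimate holds without a weight for solutions in $H^1_0$ of any open set.

Solve (2.5) in $H^1(\mathbb R^N)$ with $h=1_{B_R}$ and $H=0$, and let $R\to\infty$. By (2.6), we obtain a unique uniformly locally $H^1$ solution $W_\chi$ of
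$$
-\nabla_\xi\cdot(\kappa\nabla_\xi W_\chi)-i\nu W_\chi=1\quad\text{in }\mathbb R^N, \tag{2.7}
$$
and $\|W_\chi\|_{H^1(B_1(y))}\le C$ for all $y$.

Put $c_0=1/(\alpha+\beta)$. The choice $\nu^2=\alpha\beta$ enters through the identities
$$
\kappa+\frac{\nu^2}\kappa=\frac1{c_0},\qquad b:=\frac1{\kappa-i\nu}=c_0+i\tau,\quad\text{where }\tau=\frac{c_0\nu}\kappa, \tag{2.8}
$$
which hold in both phases. Define
$$
r=\nabla_\xi W_\chi-ib\,\xi,\qquad\rho_\chi^\xi(y)=\frac1{2|B_1|}\int_{B_1(y)}\kappa|r|^2dz.
$$
If $\chi$ is constant, then $W_\chi=b$ and $\rho^\xi_\chi=0$. The construction commutes with translations of $\chi$, and with simultaneous rotations of $\chi$ and $\xi$.

**Lemma 2.2.** *For all $y\in\mathbb R^N$ and unit vectors $\xi\neq\xi'$, the following hold.*

(a) *$\rho^\xi_\chi\le C$. If $\chi=\chi'$ on $B_R(y)$, then $|\rho_\chi^\xi(y)-\rho_{\chi'}^\xi(y)|\le Ce^{-\delta R}$.*

(b) *For $j\in\{0,1\}$,*
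$$
\rho_\chi^\xi(y)+\frac{|\rho_\chi^\xi(y)-\rho_\chi^{\xi'}(y)|}{|\xi-\xi'|}\le C\int m_y\,|\chi-j|\,dz.
$$

(c) *$\displaystyle\int_{B_1(y)}\int_{B_1(y)}|\chi(z)-\chi(z')|\,dz\,dz'\le C\rho_\chi^\xi(y)$.*

*Proof.* (a) The local $H^1$ bound gives $\rho^\xi_\chi\le C$, so we may assume $R\ge1$. The difference $W_\chi-W_{\chi'}$ solves (2.5) with $h=0$ and $H=(\kappa[\chi']-\kappa)\nabla_\xi W_{\chi'}$. Since $H=0$ on $B_R(y)$, we have $\int m_y|H|^2\le Ce^{-2\delta R}$. Now apply (2.6).

(b) Take $\chi'\equiv j$, and let $b_j$ be the corresponding constant value of $b$. Then $V^\xi=W_\chi-b_j$ solves (2.5) with $h=0$ and $H=i(\kappa[j]-\kappa)b_j\xi$. Furthermore, $V^\xi-V^{\xi'}$ solves (2.5) with
$$
|h|+|H|\le C|\xi-\xi'|\big(|\chi-j|+|V^{\xi'}|+|\nabla_{\xi'}V^{\xi'}|\big).
$$
Apply (2.6) to both functions, and use $r=\nabla_\xi V^\xi+i(b_j-b)\xi$.

(c) Let $B=B_1(y)$. We use the Nečas inequality [20]: the $L^2(B)$ distance of a function from its mean is at most $C$ times the $H^{-1}(B)$ norm of its gradient. Call a distribution *small* if its $H^{-1}(B)$ norm is at most $C\|r\|_{L^2(B)}$. Thus $q=\nu^{-1}\nabla_\xi\cdot(\kappa r)$ is small.

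Since $\kappa b=1+i\nu b$, the definition of $r$ and (2.7) read
$$
\nabla W_\chi+i(W_\chi-b)\xi=r,\qquad\partial_\xi b-i(W_\chi-b)=q.
$$
Write $W_\chi-b=w_1+iw_2$ with $w_1,w_2$ real. As $\operatorname{Re}b$ is constant by (2.8), we obtain
$$
\begin{aligned}
\nabla w_1-w_2\xi&=\operatorname{Re}r,&\nabla(\tau+w_2)+w_1\xi&=\operatorname{Im}r,\\
w_2&=\operatorname{Re}q,&\partial_\xi\tau-w_1&=\operatorname{Im}q.
\end{aligned}\tag{2.9}
$$
The two equations on the left show that $w_2$ and $\nabla w_1$ are small. The curl of the first equation shows that the derivatives of $w_2$ orthogonal to $\xi$ are small. The two equations on the right give $\partial_\xi w_2+2w_1=\operatorname{Im}(r\cdot\xi-q)$. Hence $\nabla w_2+2w_1\xi$ is small.

Test its $\xi$-component with a fixed $\psi\in C_c^\infty(B)$ of integral one. Since $w_2$ is small, we get $|\int w_1\psi|\le C\|r\|_{L^2(B)}$. The Nečas inequality now gives $\|w_1\|_{L^2(B)}\le C\|r\|_{L^2(B)}$. Therefore $\nabla w_2$ is small, and so is $\nabla\tau$, by (2.9).

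Finally, $\tau$ is a nonconstant affine function of $\chi$. Another application of the Nečas inequality proves (c), because $|\chi(z)-\chi(z')|=|\chi(z)-\chi(z')|^2$. ∎

### 2.3. The excess energy as a square

For a probability measure $\mu$ on $\mathbb S^{N-1}$, put $\rho^\mu_\chi=\int\rho^\xi_\chi\,d\mu(\xi)$. For real $k>0$ and Borel sets $O$, define
$$
\mathcal P_k^\mu(\chi;O)=k^{1-N}\int_{kO}\rho^\mu_{\chi(\cdot/k)}(y)\,dy.
$$
We write $\mathcal P_k^\xi$ when $\mu$ is the Dirac mass at $\xi$. Let $\Omega(k)=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>4k^{-1/2}\}$.

**Lemma 2.3.** *For all large $k$, uniformly in $\xi$ and in $\chi:\mathbb R^N\to\{0,1\}$,*
$$
(1-\eta_k)\,\mathcal P_k^\xi(\chi;\Omega(k))-\eta_k\le k\big(\Phi_k^\xi(\chi|_\Omega)-d_k\big)\le(1+\eta_k)\,\mathcal P_k^\xi(\chi;\Omega)+\eta_k,
$$
*where $\eta_k=Ck^{-1/4}$.*

*Proof.* We write $\chi$ and $\zeta$ for $\chi(\cdot/k)$ and $\zeta_k(\cdot/k)$. Then $U^+(x)=k^{-1}e^{ik\xi\cdot x}Z(kx)$, where $Z\in H_0^1(k\Omega)$ solves $a(Z,\varphi)=\int\zeta\bar\varphi$. With $Y=\nabla_\xi Z$,
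$$
2k^N(\Phi_k^\xi-d_k)=\int\kappa|Y|^2-c_0\int\zeta^2.
$$
We have $|\nabla\zeta|^2+|\nabla^2\zeta|\le C/k$. These derivatives are supported in a layer whose unit neighbourhood has measure at most $Ck^{N-1/2}$. Put $\Lambda=k^{N-3/2}$.

Choose
$$
\varphi=\zeta-i\partial_\xi\zeta,\qquad Y^0=c_0\big(\nabla_\xi\varphi-\nu\kappa^{-1}\zeta\xi\big).
$$
Integration by parts gives $\int Z\bar\varphi=-i\int\zeta\,\xi\cdot Y$ and $\int\zeta\bar\varphi=\int\zeta^2$. The equation for $Z$ therefore becomes
$$
\int\kappa\,Y\cdot\overline{Y^0}=c_0\int\zeta^2.
$$
Next,
$$
\nabla_\xi\varphi=\big(\nabla\zeta+(\partial_\xi\zeta)\xi\big)+i\big(\zeta\xi-\nabla\partial_\xi\zeta\big).
$$
The mixed term in $\int\kappa|Y^0|^2$ is a constant multiple of $\int\zeta\partial_\xi\zeta=0$. Hence, by (2.8),
$$
\int\kappa|Y^0|^2=c_0^2\int\Big(\kappa+\frac{\nu^2}{\kappa}\Big)\zeta^2+O(\Lambda)=c_0\int\zeta^2+O(\Lambda).
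$$
It follows that
$$
2k^N(\Phi_k^\xi-d_k)=\int\kappa|Y-Y^0|^2+O(\Lambda). \tag{2.10}
$$

By (2.8) again, $\|Y^0-ib\zeta\xi\|^2\le C\Lambda$. Moreover, $Z-\zeta W_\chi\in H_0^1(k\Omega)$ solves (2.5) with $h=\kappa\nabla_\xi W_\chi\cdot\nabla\zeta$ and $H=-\kappa W_\chi\nabla\zeta$. The local bounds for $W_\chi$ give $\|Y-\zeta\nabla_\xi W_\chi\|^2\le C\Lambda$. Thus $\|Y-Y^0-\zeta r\|^2\le C\Lambda$.

Put $P=\frac12k^{1-N}\int\zeta^2\kappa|r|^2$. Since $k^{1-N}\Lambda=k^{-1/2}$, (2.10) gives
$$
|k(\Phi_k^\xi-d_k)-P|\le Ck^{-1/4}(1+P).
$$
By Fubini's theorem and the choice of $\zeta_k$, $P$ lies between the two values of $\mathcal P^\xi_k$ in the statement. ∎

### 2.4. Compactness and lower bound

Integrating Lemma 2.2(c) in $y$ gives
$$
\int_A\int_{B_1(z)}|\chi(z)-\chi(z')|\,dz'\,dz\le C\int_{A+B_1}\rho_\chi^\mu\,dy \tag{2.11}
$$
for every Borel set $A$. If $|h|\le1/2$, then $B_{1/2}(z)\subset B_1(z)\cap B_1(z+h)$. Averaging the triangle inequality over this ball, and applying (2.11) to $A$ and $A+h$, bounds $\int_A|\chi(z+h)-\chi(z)|\,dz$. A general shift is split into such steps. In the variable $x$, the result is
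$$
\int_{O'}|\chi(x+h)-\chi(x)|\,dx\le C\Big(|h|+\frac1k\Big)\mathcal P_k^\mu(\chi;O). \tag{2.12}
$$
It holds for open sets $O'\Subset O$ when $|h|+1/k<\operatorname{dist}(O',\partial O)$, with $C=C(N,\alpha,\beta)$.

Now let $\chi_k:\mathbb R^N\to\{0,1\}$ satisfy $\mathcal P_k^{\mu_k}(\chi_k;\Omega(k))\to M<\infty$ along a subsequence. By (2.12) and the Kolmogorov–Riesz theorem, a further subsequence converges in $L^1(\Omega)$ to some $\chi$, and $|D\chi|(\Omega)\le CM$.

We may replace $\mu_k$ by $\mu$ on any $O\Subset\Omega$. Indeed, the Kantorovich distance $\mathrm d(\mu_k,\mu)$ tends to zero. Lemma 2.2(b), with $j$ equal to the value of the layout at the centre $y$, gives
$$
\begin{aligned}
|\mathcal P_k^{\mu_k}(\chi_k;O)-\mathcal P_k^\mu(\chi_k;O)|
&\le C\,\mathrm d(\mu_k,\mu)\,k\int m_0(z)\int_O|\chi_k(x+z/k)-\chi_k(x)|\,dx\,dz\\
&\le C_{O,M}\,\mathrm d(\mu_k,\mu).
\end{aligned}\tag{2.13}
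$$
Here we used (2.12) for small $|z|/k$, and the trivial bound $|O|$ otherwise.

Let $H_{\mathbf n}=1_{\{x\cdot\mathbf n>0\}}$, and define
$$
\sigma_\mu(\mathbf n)=\inf\Big\{\liminf_{j\to\infty}\mathcal P_{\ell_j}^\mu(\chi_j;K):\ \ell_j\to\infty,\ \chi_j\to H_{\mathbf n}\text{ in }L^1(K)\Big\}. \tag{2.14}
$$
The infimum is also taken over all open unit cubes $K$ centred at $0$ with a face orthogonal to $\mathbf n$. By (2.12), $\sigma_\mu\ge c>0$. Taking $\chi_j=H_{\mathbf n}$ and using Lemma 2.2(a) gives $\sigma_\mu\le C$. If $\mu$ is uniform, then $\sigma_\mu$ is constant by rotation invariance.

By (2.13), a subsequence of the measures $\mathcal P_k^\mu(\chi_k;\cdot)$ converges locally weakly-$*$ in $\Omega$ to a measure $\lambda$ with $\lambda(\Omega)\le M$. We apply De Giorgi's structure theorem [6] and the differentiation theorem for convex neighbourhoods [5]. At $\mathcal H^{N-1}$-a.e. $x\in\partial^*\Omega_1$, with $K$ adapted to $\mathbf n(x)$, they give, as $s\to0$,
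$$
\chi(x+s\,\cdot)\to H_{\mathbf n(x)}\ \text{ in }L^1(K),\qquad\frac{\lambda(x+s\overline K)}{s^{N-1}}\to\frac{d\lambda}{d|D\chi|}(x).
$$
By scaling,
$$
\frac{\lambda(x+s\overline K)}{s^{N-1}}\ge\limsup_{k\to\infty}\mathcal P_{sk}^\mu\big(\chi_k(x+s\,\cdot);K\big).
$$
A diagonal sequence is admissible in (2.14). We conclude that
$$
\frac{d\lambda}{d|D\chi|}\ge\sigma_\mu(\mathbf n)\quad\mathcal H^{N-1}\text{-a.e. on }\partial^*\Omega_1,\qquad\lambda(\Omega)\le M. \tag{2.15}
$$

### 2.5. Upper bound and conclusion

Let $\mathcal P''(\chi)$ be the infimum of $\limsup_k\mathcal P_k^{\mu_k}(\chi_k;\Omega)$ over all sequences $\chi_k:\mathbb R^N\to\{0,1\}$ converging to $\chi$ in $L^1(\Omega)$. No volume constraint is imposed yet. By diagonal arguments, the infimum is attained and $\mathcal P''$ is lower semicontinuous.

*Step 1: polyhedra.* Let $P$ be a bounded polyhedral set with $\mathcal H^{N-1}(\partial P\cap\partial\Omega)=0$, and triangulate $\partial P$. Fix $R\ge1$ and $\eta\in(0,1/8)$. We work in the variable $y$.

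For a face with inner normal $\mathbf n$, (2.14) provides a cube $\ell K$ with $\ell>4R/\eta$ and a pattern $\chi^\circ$ such that
$$
\int_{\ell K}\rho_{\chi^\circ}^\mu\le(\sigma_\mu(\mathbf n)+\eta)\ell^{N-1},\qquad\int_{\ell K}|\chi^\circ-H_{\mathbf n}|\le\eta^2\ell^N.
$$
By Fubini's theorem, there is $h\in(\eta\ell,2\eta\ell)$ such that
$$
\int_{\ell K\cap\{||y\cdot\mathbf n|-h|<2R\}}|\chi^\circ-H_{\mathbf n}|\le4R\eta\,\ell^{N-1}. \tag{2.16}
$$
Call $\ell K\cap\{|y\cdot\mathbf n|<h\}$ a cell.

Tile the corresponding face of $kP$ by translates of this cell. Discard the cells within a fixed large distance of the $(N-2)$-skeleton, so that the remaining cells are far from all other faces and their cells. This distance is independent of $k$. Let $\tilde\chi$ equal the translated pattern in each remaining cell, and $1_{kP}$ elsewhere. Then $\tilde\chi(k\,\cdot)\to1_P$ in $L^1$.

Let $\Sigma$ be the union of the cell boundaries and the uncovered part of $k\partial P$, and put $d(y)=\operatorname{dist}(y,\Sigma)$. For $s\ge1$,
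$$
|\{y\in k\Omega:d(y)<s\}|\le C_P\,s\,k^{N-1},
$$
with $C_P$ independent of $R,\eta,\ell$. For $s\le\eta\ell$ this follows by counting cell faces. For $s>\eta\ell$, the points in question lie within $3s$ of $k\partial P$. We estimate $\int_{k\Omega}\rho^{\mu_k}_{\tilde\chi}$ in three regions.

1. Suppose $d(y)>R$. By Lemma 2.2(a), the density differs by at most $Ce^{-\delta d(y)}$ from that of the translated pattern if $y$ is in a cell, and from zero otherwise. The total error is at most $C_PRe^{-\delta R}k^{N-1}$. Also, $\rho_{\chi^\circ}^{\mu_k}\to\rho_{\chi^\circ}^\mu$ uniformly, by Lemma 2.2(b).

2. The points within $2R$ of a lateral cell face have measure at most $CR\eta\ell^{N-1}$ per cell. Those within $2R$ of the uncovered part have measure $O(k^{N-2})$. The density is bounded on both sets.

3. Any remaining point $y$ is within $R$ of the top or bottom of a cell. The ball $B_R(y)$ then lies in the column over this cell, inside the strip in (2.16). By Lemma 2.2(b), the density at $y$ is at most $C\int_{B_R(y)}|\tilde\chi-1_{kP}|+Ce^{-\delta R}$. By (2.16), these points contribute at most $C(R^{N+1}\eta+Re^{-\delta R})\ell^{N-1}$ per cell.

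Counting the cells that meet $k\Omega$, we find
$$
\mathcal P''(1_P)\le\int_{\Omega\cap\partial P}\sigma_\mu(\mathbf n)\,d\mathcal H^{N-1}+C_P\big(R^{N+1}\eta+Re^{-\delta R}\big).
$$
Let $\eta\to0$ and then $R\to\infty$. Together with (2.15), this gives
$$
\mathcal P''(1_P)=\int_{\Omega\cap\partial P}\sigma_\mu(\mathbf n)\,d\mathcal H^{N-1}. \tag{2.17}
$$

*Step 2: general sets.* Extend $\sigma_\mu$ by positive one-homogeneity. A flat piece of interface with normal in the direction $v_1+v_2$ is a limit of fine polyhedral zigzags with normals in the directions $v_1$ and $v_2$. Hence (2.17) and lower semicontinuity give $\sigma_\mu(v_1+v_2)\le\sigma_\mu(v_1)+\sigma_\mu(v_2)$. So $\sigma_\mu$ is convex, and in particular continuous.

Every $\chi\in BV(\Omega;\{0,1\})$ is an $L^1$ limit of polyhedral sets as in Step 1, with convergence of the perimeters in $\Omega$ [8, 15]. Along such a sequence, integrals of continuous functions of the normal converge, by Reshetnyak's theorem [6]. Therefore
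$$
\mathcal P''(\chi)\le\int_{\partial^*\Omega_1}\sigma_\mu(\mathbf n)\,d\mathcal H^{N-1}.
$$

*Step 3: the volume constraint.* Let $\chi\in\mathcal{CD}\cap BV(\Omega)$, and let $(\chi_k)$ attain $\mathcal P''(\chi)$. The volume error tends to zero. It can be removed by making $\chi_k$ constant on a ball $B_k$ of radius $s_k\to0$, centred at a density point of one of the phases of $\chi$. By Lemma 2.2(a), this increases the density by at most $Ce^{-\delta\operatorname{dist}(y,k\partial B_k)}$. Thus $\mathcal P_k^{\mu_k}$ increases by at most $C(s_k+1/k)^{N-1}$, which tends to zero.

Recall that $\mathcal E_T(\cdot\,;f)$ is bounded and $L^1$-continuous. By (2.4) and Lemma 2.3, Section 2.4 gives compactness and the $\Gamma$-liminf inequality for $J_k$. Steps 1–3 give the $\Gamma$-limsup inequality. This proves (i). ∎

## 3. Proof of (ii) in Theorem 1.1

Extend layouts by zero. Let $A_k\chi(x)$ be the mean of $\chi$ on $B_{1/k}(x)$, and put $R_k=\Phi_k^\xi-d_k$. We need three facts.

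*Waves detect oscillation.* For large $k$, Lemma 2.3 and (2.11) give
$$
R_k(\chi)\ge c\,\|\chi-A_k\chi\|_{L^1(\Omega)}-Ck^{-1/2}\quad\text{for all }\chi. \tag{3.1}
$$
For each fixed $\chi$, Lemmas 2.3 and 2.2(b) give
$$
R_k(\chi)\le C\int m_0(z)\,\|\chi(\cdot+z/k)-\chi\|_{L^1}\,dz+\frac Ck\longrightarrow0. \tag{3.2}
$$

*Short pulses decouple from the data.* Let $g=|I|^{-1/2}1_Ig_k^\xi$, where $I=(t_0,t_1)\subset(0,T)$, $t_0>0$ and $|I|\ge k^{-2}$. By (2.2), $\|g\|_X\le C$ and $\|L^{-1/2}U^\pm\|\le Ck^{-2}$. The spectral theorem gives
$$
\int_0^\infty\|e^{-tL}\phi\|^2dt=\tfrac12\|L^{-1/2}\phi\|^2,\qquad\|e^{-tL}\phi\|\le t^{-1/2}\|L^{-1/2}\phi\|.
$$
Hence (2.3) and Lemma 2.1 yield
$$
\begin{gathered}
\|u^g\|_{L^2(Q)}+\|p^g\|_{L^2(Q)}+\sqrt{t_0}\,\|p^g(0)\|\le\frac Ck,\\
\Big|\int_0^T\langle g,u^g\rangle\,dt-\Phi_k^\xi\Big|\le\frac C{k^2|I|}.
\end{gathered}\tag{3.3}
$$
The $n$-th term of $g_*$ is $4^{-n}$ times such a pulse, with $k^2|I|=4^n$. Its norm in $L^1(0,\infty;L^\infty)$ is at most $2^{-n}$. So $g_*$ has the stated integrability for any choice of $k_n\ge16^n$.

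*Finitely many layouts are almost optimal for all bounded data.* The operators $L_\chi^{-1}$ are self-adjoint and uniformly bounded from $L^2$ to $H_0^1$. They are therefore uniformly approximated by their compressions to a fixed finite-dimensional space, and form a totally bounded set in the operator norm of $L^2$.

For $t>0$, $e^{-tL}$ is a continuous function of $L^{-1}$. Polynomial approximation and dominated convergence show that $\int_0^n\|e^{-tL_\chi}-e^{-tL_{\chi'}}\|_{\rm op}^2\,dt$ is uniformly small when $\|L_\chi^{-1}-L_{\chi'}^{-1}\|_{\rm op}$ is small. By Duhamel's formula, for any $n,M,\eta>0$ there is thus a finite set $\mathcal F\subset\mathcal{CD}$ such that
$$
\min_{\mathcal F}T\mathcal E_T(\cdot\,;f)\le\inf_{\mathcal{CD}}T\mathcal E_T(\cdot\,;f)+\eta \tag{3.4}
$$
whenever $T\le n$ and $\|u_0\|+\|f\|_{L^2(Q)}\le M$.

We now choose the $k_n$. Let $\mathcal A_n$ be the set of data $(T,u_0,f,s)$ with
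$$
2^{1-n}\le T\le n,\qquad\|u_0\|+\|f\|_{L^2(Q)}\le n,\qquad1/n\le|s|\le n.
$$
These sets increase and exhaust all the data in (ii). Let $F_n$ denote $T\mathcal E_T$ for the source $f$ plus $s$ times the first $n$ terms of $g_*$.

Suppose that $k_1,\dots,k_{n-1}$ are fixed. By (3.4), choose a finite set $\mathcal F_n\supset\mathcal F_{n-1}$ such that
$$
\min_{\mathcal F_n}F_{n-1}\le\inf_{\mathcal{CD}}F_{n-1}+s^264^{-n}\quad\text{for all data in }\mathcal A_n. \tag{3.5}
$$
By (2.1), (3.2) and (3.3), we can then take $k_n\ge16^n$ so large that (3.1) applies, $R_{k_n}\le4^{-n}$ on $\mathcal F_n$, and
$$
\big|F_n-F_{n-1}-s^216^{-n}(d_{k_n}+R_{k_n})\big|\le Cs^264^{-n} \tag{3.6}
$$
on $\mathcal{CD}$, for all data in $\mathcal A_n$. Here $C$ is independent of $n$.

Fix data in $\mathcal A_n$. Put $F=T\mathcal E_T(\cdot\,;f+sg_*)=\lim_mF_m$ and $e_n=s^2\sum_{m\ge n}16^{-m}d_{k_m}$. Summing (3.6) over $m\ge n$ and using (3.1), we get
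$$
F(\chi)\ge F_{n-1}(\chi)+e_n+cs^216^{-n}\|\chi-A_{k_n}\chi\|_{L^1(\Omega)}-Cs^264^{-n}.
$$
The same sum, evaluated on $\mathcal F_n$ and combined with (3.5), gives
$$
\inf F\le\inf F_{n-1}+e_n+Cs^264^{-n}.
$$
Consequently, every minimizing sequence $(\chi_j)$ of $F$ satisfies
$$
\limsup_{j\to\infty}\|\chi_j-A_{k_n}\chi_j\|_{L^1(\Omega)}\le C4^{-n}\quad\text{for all large }n.
$$
For each $n$, the sequence $(A_{k_n}\chi_j)_j$ is relatively compact in $L^1(\Omega)$. Hence $(\chi_j)$ is totally bounded. Its limit points belong to $\mathcal{CD}$ and minimize $F$, by continuity. ∎

## 4. Proof of (iii) in Theorem 1.1

Put $\kappa_0=\kappa[\chi_0]$. For $f\in X$, let $u$ be the temperature and $p=p^f$ the adjoint state, both for the layout $\chi_0$. Define
$$
v=\frac{u+p}2,\qquad w=\frac{u-p}2,\qquad S[f](x)=\int_0^T\Big(|\nabla v|^2-\frac{\kappa_0^2}{\alpha\beta}|\nabla w|^2\Big)dt.
$$
The map $S:X\to L^1(\Omega)$ is continuous. The splitting into $v$ and $w$ is in the spirit of the variational principles of Cherkaev and Gibiansky [10].

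**Lemma 4.1 (Criterion for global optimality).** *For every $\theta\in L^\infty(\Omega;[0,1])$,*
$$
\mathcal E_T(\theta;f)-\mathcal E_T(\chi_0;f)\ge\frac{\beta-\alpha}T\int_\Omega(\chi_0-\theta)\,S[f]\,dx.
$$

*Proof.* Let $\kappa=\kappa[\theta]$ and $\varrho=\kappa-\kappa_0$. Write the temperature for $\theta$ as $u+z$. Then
$$
\partial_tz-\operatorname{div}(\kappa\nabla z)=\operatorname{div}(\varrho\nabla u),\qquad z(0)=0.
$$
Testing with $p$ and with $z$ gives
$$
\int_0^T\langle f,z\rangle\,dt=-\int_Q\varrho\,\nabla(u+z)\cdot\nabla p,\qquad0\ge\int_Q\big(\kappa|\nabla z|^2+\varrho\nabla u\cdot\nabla z\big).
$$
We add these relations and complete the square:
$$
\begin{aligned}
\int_0^T\langle f,z\rangle\,dt&\ge\int_Q\big(-\varrho\nabla u\cdot\nabla p+\kappa|\nabla z|^2+2\varrho\nabla z\cdot\nabla w\big)\\
&\ge\int_Q\Big(-\varrho|\nabla v|^2+\Big(\varrho-\frac{\varrho^2}\kappa\Big)|\nabla w|^2\Big).
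\end{aligned}
$$
By convexity, $1/\kappa\le(1-\theta)/\alpha+\theta/\beta$, with equality for $\chi_0$. Hence
$$
\varrho-\frac{\varrho^2}\kappa=\kappa_0^2\Big(\frac1{\kappa_0}-\frac1\kappa\Big)\ge\frac{\kappa_0^2\varrho}{\alpha\beta},
$$
and the lemma follows. ∎

*Measurable layouts.* We show that $S$ maps $X$ onto $L^1(\Omega)$. The first assertion of (iii) then follows by choosing $f$ with $S[f]=T(2\chi_0-1)/(\beta-\alpha)$. The proof is an iteration of the type introduced by Nash [19].

Fix a real $\zeta\in C_c^\infty(\Omega)$, a unit vector $\xi$ and $\nu\in\{\alpha,\beta\}$. Let
$$
g=k\zeta\cos\psi,\qquad\psi=k\xi\cdot x-\nu k^2t.
$$
In the notation of Section 2.1, we claim that
$$
e^{-ik\xi\cdot x}\nabla U^\pm\to\frac{i\zeta\,\xi}{\kappa_0\mp i\nu}\quad\text{in }L^2(\Omega)\text{ as }k\to\infty. \tag{4.1}
$$
For $U^+$, take $\tilde b\in C_c^\infty(\Omega;\mathbb C)$ close to $\zeta/(\kappa_0-i\nu)$ in $L^2$, and put $q=\zeta+i\nu\tilde b$. Define $Z$ as in Lemma 2.3. In the variable $y$, the function $Z-\tilde b$ solves (2.5) with
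$$
h=i\partial_\xi q,\qquad H=i(q-\kappa_0\tilde b)\xi-\kappa_0\nabla\tilde b.
$$
The derivatives here are $O(1/k)$, and $q-\kappa_0\tilde b$ is as small as we wish in $L^2(\Omega)$. The unweighted form of (2.6) proves the claim. For $U^-$, replace $\nu$ by $-\nu$, and $1+i$ by $1-i$ in the coercivity estimate.

By (2.2), the transients in (2.3) are $O(1/k)$ in $L^2(0,T;H_0^1)$. Thus, up to $o(1)$ in $L^2(Q)$, adding $g$ to $f$ changes $\nabla v$ and $\nabla w$ by
$$
-\frac{\kappa_0\zeta\sin\psi}{\kappa_0^2+\nu^2}\,\xi\qquad\text{and}\qquad-\frac{\nu\zeta\cos\psi}{\kappa_0^2+\nu^2}\,\xi,
$$
respectively. The mixed terms in $S[f+g]$ tend to zero in $L^1(\Omega)$, by the Riemann–Lebesgue lemma in $t$ and dominated convergence in $x$. Therefore
$$
S[f+g]\to S[f]+\frac T2\,\frac{\kappa_0^2}{(\kappa_0^2+\nu^2)^2}\Big(1-\frac{\nu^2}{\alpha\beta}\Big)\zeta^2\quad\text{in }L^1(\Omega). \tag{4.2}
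$$
The coefficient of $\zeta^2$ is positive for $\nu=\alpha$, negative for $\nu=\beta$, and bounded away from zero. Moreover, $\limsup_k\|g\|_X\le C\sqrt T\|\zeta\|$ by (2.2).

Let $S_*\in L^1(\Omega)$ and $R=S_*-S[f]$. Apply (4.2) with $\nu=\alpha$ to approximate the positive part of $R$, and then with $\nu=\beta$ to approximate its negative part. We obtain $f'$ with
$$
\|S_*-S[f']\|_{L^1}\le\tfrac12\|R\|_{L^1},\qquad\|f'-f\|_X\le C\|R\|_{L^1}^{1/2}.
$$
Iteration produces a Cauchy sequence in $X$, whose limit is mapped to $S_*$.

*Smooth sources.* Suppose that $u_0=0$ and that $\{\chi_0=j\}$ agrees a.e. with an open set $O_j\subset\Omega$, for $j=0,1$. By Lemma 4.1, it suffices to find a smooth $f$ with $S[f]>0$ on $O_1$ and $S[f]<0$ on $O_0$.

For $z\in C_c^\infty((O_0\cup O_1)\times(0,T))$, the source $f=\kappa_0^2\Delta^2z-\partial_t^2z$ has $u=-\kappa_0\Delta z-\partial_tz$ and $p=-\kappa_0\Delta z+\partial_tz$. Hence
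$$
S[f]=\kappa_0^2\int_0^T\Big(|\nabla\Delta z|^2-\frac{|\nabla\partial_tz|^2}{\alpha\beta}\Big)dt. \tag{4.3}
$$
We use a series of such functions in each phase. Choose:

- $r_j\in C_c^\infty(\mathbb R^N;[0,1])$ with $\{r_j>0\}=O_j$;
- $\eta\in C_c^\infty(\frac14,2)$ with $\eta=1$ near $[\frac12,1]$;
- $a\in C_c^\infty(1,2)$ with $\int a^2=1$.

Let $\omega_n=8^n$ if $j=1$, and $\omega_n=8^{3n}$ if $j=0$. For $n\ge n_0$, put $\phi_n=\eta(2^{n-n_0}r_j)\,e^{i8^nx_1}$, and define
$$
z_j=\sum_{n\ge n_0}2^{-n^2}\omega_n^{1/2}\big[a(\omega_nt)\operatorname{Re}\phi_n+a(\omega_nt-1)\operatorname{Im}\phi_n\big].
$$
We have $|\nabla^l\phi_n|\le C_l8^{ln}$, with $C_l$ independent of $n_0$. So both series converge in $C^\infty(\overline Q)$, and
$$
f=(\alpha^2\Delta^2-\partial_t^2)z_0+(\beta^2\Delta^2-\partial_t^2)z_1
$$
is smooth. For large $n_0$, the time profiles in each series have disjoint supports in $(0,T)$. With $c_1=\int(a')^2/(\alpha\beta)$, (4.3) and the continuity of $S$ give, on $O_j$,
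$$
\kappa_0^{-2}S[f]=\sum_{m\ge n_0}4^{-m^2}\big(|\nabla\Delta\phi_m|^2-c_1\omega_m^2|\nabla\phi_m|^2\big).
$$

Given $x\in O_j$, choose $n\ge n_0$ with $2^{n-n_0}r_j(x)\in(\frac12,1]$. Then $|\nabla\phi_n(x)|=8^n$ and $|\nabla\Delta\phi_n(x)|=8^{3n}$. Only the terms with $|m-n|\le1$ contribute at $x$, and for them $4^{-m^2}\le16^n4^{-n^2}$. Consequently,
$$
\begin{aligned}
\beta^{-2}S[f](x)&\ge4^{-n^2}8^{4n}\,(64^n-C\,16^n)&&\text{if }x\in O_1,\\
\alpha^{-2}S[f](x)&\le4^{-n^2}8^{6n}\,(C\,16^n-c_164^n)&&\text{if }x\in O_0,
\end{aligned}
$$
where $C$ is independent of $n$ and $n_0$. For large $n_0$, both signs are as required. This completes the proof of Theorem 1.1. ∎

## Appendix A. An example of nonexistence

The following example, in the spirit of [17], shows that (ii) fails for $s=0$.

**Lemma A.1.** *For every $T>0$, there are $u_0\in L^2(\Omega)$ and $f\in L^2(Q)$ for which* (CDP) *has no solution.*

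*Proof.* Since $N\ge2$, the Hashin–Shtrikman bounds for the fraction $\gamma$ enclose a nonempty open interval $\mathcal I\subset(\alpha,\beta)$. Every constant isotropic conductivity in $\mathcal I$ is an $H$-limit of layouts in $\mathcal{CD}$, and the temperatures then converge in $L^2(Q)$ [2, 18].

Let $(\lambda_1,\phi)$ be the first Dirichlet eigenpair of $-\Delta$, with $\phi>0$ and $\|\phi\|=1$. Take $u_0=K\phi$ and $f=(t-t_0)\phi$, with $K>0$. By the spectral theorem, $T\mathcal E_T(\chi;f)/K$ is the mean of
$$
H_K(\lambda)=\int_0^T(t-t_0)e^{-\lambda t}dt+\frac1K\int_0^T\!\!\int_0^t(t-t_0)(s-t_0)e^{-\lambda(t-s)}\,ds\,dt
$$
under the spectral measure of $L_\chi$ associated with $\phi$.

Let $H_\infty$ be the first term, and put $m(\lambda)=\int_0^Tt^2e^{-\lambda t}dt\big/\int_0^Tte^{-\lambda t}dt$. Then $m'<0$ and
$$
H_\infty'(\lambda)=(t_0-m(\lambda))\int_0^Tte^{-\lambda t}dt.
$$
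Choose $t_0=m(a\lambda_1)$ with $a\in\mathcal I$. Then $H_\infty$ decreases strictly up to a nondegenerate minimum at $a\lambda_1$, and increases strictly afterwards. Also, $H_K\to H_\infty$ uniformly on $[0,\infty)$, together with two derivatives. So for large $K$, the function $H_K$ has a unique minimum point $a_K\lambda_1$, with $a_K\in\mathcal I$.

The infimum in (CDP) is therefore $KH_K(a_K\lambda_1)/T$. A minimizer $\chi$ would satisfy $L_\chi\phi=a_K\lambda_1\phi$. With $\varrho=\kappa[\chi]-a_K$, this means $\operatorname{div}(\varrho\nabla\phi)=0$, that is,
$$
\nabla\phi\cdot\nabla\varrho=\lambda_1\phi\,\varrho\quad\text{in distributions.}
$$
Since $\varrho$ never vanishes, $|\varrho|$ would be strictly increasing along almost every gradient line of $\phi$ near a point where $\nabla\phi\ne0$. This is impossible, because $\varrho$ takes only two values. ∎
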